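# A Short Proof of the Delay Bounds for Energy-Efficient Scheduling over a Fading Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short, self-contained proof of the bounds of Chen, Mitra and Neely on the average packet delay of the minimum-energy offline schedule over a fading channel. In their model one packet arrives per slot, each must leave within $D$ slots, and energy is strictly convex and increasing in the rate. When the joint law of packet sizes and channel gains is invariant under time reversal, we show that the average delay equals $D/2$ plus half the average service time. Both bounds then follow by counting slots, and the exact static-channel formula follows because no slot is idle. For *i.i.d.* gains independent of the packet sizes, the same identity yields a larger lower bound, which is best possible.**

## I. Introduction

Sending a packet slowly, or holding it for a better channel, saves energy at the cost of delay. This tradeoff has been studied both with one deadline shared by all packets and with a separate delay constraint for each packet.

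For a *single deadline*, the minimum-energy offline schedule was found in [6] for static channels and in [5] for fading channels. For *individual delay constraints over a static channel*, the optimal schedule was studied in [3][7]. Chen, Neely and Mitra [3] showed by time reversal that its transmission durations are symmetric in distribution, and deduced an exact formula for the average delay.

For *individual delay constraints over a fading channel*, the optimal schedule may leave slots idle, and the formula of [3] no longer applies. Chen, Mitra and Neely [1, Theorem 4] proved upper and lower bounds in its place. Their proof introduces virtual start and departure times at the midpoints of idle periods, establishes a symmetry for the virtual inter-departure times, and evaluates a weighted sum of them. It then estimates how much each idle period separates virtual delay from true delay, treating the first and last periods separately. The abstract of the journal version [2] describes the same combination of symmetry and idle periods. Our comparisons and theorem numbers refer to [1].

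In this paper, we prove that theorem in full from one observation. A packet's $D$ slots divide into *waiting*, *service* and *unused slack*, and time reversal exchanges waiting with slack. This gives an exact expression for the average delay, so virtual times and the accounting of idle periods are not needed. Time reversal itself is due to [1][3], and the count of busy slots in the lower bound is from [1, Appendix C]. Our contributions are the identity, the proof it gives, and a sharp lower bound for *i.i.d.* gains.

Section II sets up the model. Section III contains the whole proof of the theorem of [1]. Section IV sharpens the lower bound, and Section V concludes. Appendix A concerns the search algorithm of [1], which our proofs do not use.

## II. System Model

We use the model of [1] and measure time in slots. For a slot duration $\tau_s$, every time below is multiplied by $\tau_s$.

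Fix integers $M\ge1$ and $D\ge2$, and let $N=M+D-1$. Slot $i\in\{1,\dots,N\}$ is the interval $[i-1,i]$ and has channel gain $g_i$. Packet $m\in\{1,\dots,M\}$ has size $B_m>0$, arrives at time $m-1$, and must be sent within its *window*

$$W_m=[m-1,\;m-1+D].$$

Packets are fluid and are served in first-in-first-out (FIFO) order.

A schedule uses a constant rate $r_i\ge0$ in slot $i$. The slot is *busy* if $r_i>0$ and *idle* otherwise. The energy spent is $\sum_i f(r_i,g_i)$, where $f(\cdot,g)$ is strictly convex and increasing on $[0,\infty)$, hence continuous, and $f$ is measurable in $g$.

Let $R(t)$ be the amount sent by time $t$, and let $A_j$ be the total size of the packets with index at most $j$. The causality and delay constraints are

$$A_{j-D+1}\le R(j)\le A_j,\qquad j=1,\dots,N. \tag{1}$$

Under FIFO service, packet $m$ starts and ends at the times

$$s_m=\max\{t:R(t)=A_{m-1}\},\qquad e_m=\min\{t:R(t)=A_m\}.$$

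Thus (1) says that all data are sent and that $[s_m,e_m]\subseteq W_m$ for every $m$. Any way of sending each packet within its window satisfies (1), whether or not it is FIFO. In particular, *moving part of a packet to another slot of its window keeps the rate vector feasible*.

The feasible rate vectors form a compact convex set. It is nonempty, since each packet can be sent in its arrival slot. By strict convexity, there is a unique *optimal offline schedule*.

For this schedule, the delay of packet $m$ is $q_m=e_m-(m-1)$. When the instance $(\vec B,\vec g)$ is random, the average packet delay is

$$\bar q(M)=E\Big\{\frac1M\sum_{m=1}^M q_m\Big\}.$$

The *reversed instance* has sizes $(B_M,\dots,B_1)$ and gains $(g_N,\dots,g_1)$. We call a random instance *reversible* if it has the same law as its reversal. This includes the setting of [1, Theorem 4], where $\vec B$ has the same law as its reversal and is independent of the *i.i.d.* gains.

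## III. Optimal Offline Scheduling over a Fading Channel

Split the window of packet $m$ into its waiting time, service time and slack:

$$w_m=s_m-(m-1),\qquad \sigma_m=e_m-s_m,\qquad u_m=(m-1+D)-e_m.$$

The service time includes any idle slots that interrupt the packet. Since $w_m+\sigma_m+u_m=D$ and $q_m=w_m+\sigma_m$, we have

$$2q_m=D+\sigma_m+(w_m-u_m). \tag{2}$$

### *A. Symmetry Property*

*Lemma 1:* For a reversible instance, $E\{\sum_m w_m\}=E\{\sum_m u_m\}$ under the optimal offline schedule.

*Proof:* Play a feasible schedule backwards by the reflection $t\mapsto N-t$, renaming packet $m$ as $M+1-m$. The reflection carries $W_m$ onto $W_{M+1-m}$, preserves FIFO order after the renaming, and keeps each rate paired with its gain. It is therefore an energy-preserving bijection between the feasible schedules of an instance and those of its reversal. By uniqueness, it carries the optimum to the optimum.

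The reflection also swaps the two ends of each window. Hence the slack of packet $m$ is the waiting time of packet $M+1-m$ in the reversed instance. Sum over $m$, and use that the two instances have the same law. ■

### *B. Packet Delay Performance*

Let $T=\sum_m\sigma_m$ be the total service time.

*Theorem 1:* For every $M\ge1$ and every reversible instance, the optimal offline schedule satisfies

$$\bar q(M)=\frac D2+\frac{E\{T\}}{2M}. \tag{3}$$

Consequently,

$$\frac D2+\frac1{2D}\;\le\;\bar q(M)\;\le\;1+\frac{M+1}{2M}(D-1). \tag{4}$$

If the channel is static, *i.e.*, all gains equal one constant, then the upper bound holds with equality.

*Proof:* Averaging (2) and applying Lemma 1 gives (3).

The service intervals $[s_m,e_m]$ lie in $[0,N]$, have disjoint interiors, and cover every busy slot. So if $K$ slots are busy, then $K\le T\le N$. Each of the $M$ windows contains a busy slot, and a slot lies in at most $D$ windows, so $K\ge M/D$. Thus

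$$M/D\le T\le M+D-1,$$

and substituting these two bounds into (3) gives (4).

For a static channel, write $f(r)$ for the common energy function, and suppose that slot $i$ is idle. Choose a packet whose window contains $i$, and a slot $j$ that carries part of this packet. Moving a small amount $\epsilon\in(0,r_j)$ of the packet from $j$ to $i$ is feasible. It also saves energy, because strict convexity gives

$$f(\epsilon)+f(r_j-\epsilon)<f(0)+f(r_j).$$

This contradicts optimality. Hence $K=T=N$, and the upper bound is attained. ■

Letting $M\to\infty$ in (4), every limit point of $\bar q(M)$ lies between $(D+1/D)/2$ and $(D+1)/2$. For a static channel, $\bar q(M)\to(D+1)/2$. This completes the proof of all the assertions of [1, Theorem 4].

## IV. A Sharp Lower Bound for I.I.D. Gains

By (3), a better count of busy slots gives a better delay bound. It is noted in [1, Section V] that with linear energy each packet would use only the best slot of its window. With strictly convex energy, that slot is still always busy. To count such slots we use the sliding-window argument of Schleimer, Wilkerson and Aiken [4], reproduced below.

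*Theorem 2:* Suppose that $\vec B$ has the same law as its reversal and is independent of the *i.i.d.* gains. Then

$$\bar q(M)\;\ge\;\frac D2+\frac1{D+1}+\frac{D-1}{2M(D+1)}. \tag{5}$$

The bound is best possible for every $M$ and $D$. Specifically, let $f(r,g)=(2^{2r}-1)/g$, let the gains be positive with a continuous distribution, and let every packet have size $b$. Then $\bar q(M)$ tends to the right side of (5) as $b\to0$.

*Proof:* Let $h_i$ be the right derivative of $f(\cdot,g_i)$ at $0$. Rank the slots by $h_i$, smallest first, breaking ties with independent uniform labels. This ranking is a uniformly random permutation. Let $J_m$ be the best-ranked slot in $W_m$.

Slot $J_m$ is busy. Otherwise, take a slot $j$ carrying part of packet $m$. By strict convexity, the left derivative of $f(\cdot,g_j)$ at $r_j$ exceeds $h_j$, and $h_j\ge h_{J_m}$. Moving a little of the packet from $j$ to $J_m$ would then save energy.

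The sequence $J_m$ is nondecreasing, because $J_{m+1}<J_m$ would place two distinct best slots in both windows. Moreover, $J_{m+1}\ne J_m$ exactly when the best of the $D+1$ slots $m,\dots,m+D$ is the first or the last. This has probability $2/(D+1)$. The number $K_0$ of distinct slots among $J_1,\dots,J_M$ therefore satisfies

$$E\{K_0\}=1+\frac{2(M-1)}{D+1}.$$

Since $T\ge K\ge K_0$, identity (3) gives (5).

For sharpness, fix the gains, which are almost surely distinct. Take $b$ so small that $4^{Mb}<g_i/g_j$ whenever $g_i>g_j$. The marginal energy in slot $i$ is $4^{r_i}\ln4/g_i$, and no rate exceeds $Mb$. So a slot with a larger gain has a smaller marginal energy at all feasible rates. The same exchange then shows that packet $m$ is sent entirely in slot $J_m$, and hence $T=K_0$. As $0\le T\le N$, bounded convergence gives $E\{T\}\to E\{K_0\}$, and (3) finishes the proof. ■

*Remarks*: Since $1/(D+1)>1/(2D)$, bound (5) is strictly larger than the lower bound in (4). Constant gains are *i.i.d.* and attain the upper bound in (4). Under the assumptions of [1, Theorem 4], the infimum and the maximum of $\bar q(M)$ over all admissible distributions and energy functions are therefore known exactly.

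## V. Conclusions

For reversible instances, the optimal offline schedule has equal mean waiting time and mean slack, averaged over the packets. Its average delay is thus determined by its mean total service time. Elementary bounds on that time give the delay theorem of [1], and counting the best slots of the windows gives the sharp lower bound for *i.i.d.* gains.

## Appendix A
## A Remark on the Search Algorithm

Theorem 2 of [1] states that the Constrained FlowRight algorithm converges to the optimal offline schedule. For the algorithm as printed there, run in exact arithmetic, this can fail. The delay bounds concern the optimum itself and are unaffected.

The algorithm starts by sending each packet in its arrival slot. Each pass re-optimizes the rates of slots $\{m,m+1\}$, with their sum fixed, for $m=1,\dots,N-1$. Slot $m$ is compared with a more distant slot only if this step leaves slot $m+1$ idle.

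Take $M=1$, $D=3$, $B_1=2$, $\vec g=(4,1,64)$ and $f(r,g)=(2^{2r}-1)/g$. The marginal energies are proportional to $4^{r_1-1}$, $4^{r_2}$ and $4^{r_3-3}$. Suppose a pass begins at $(1+a,0,1-a)$ with $0<a\le1$, as the first pass does with $a=1$.

1. Optimizing slots $\{1,2\}$ gives $(1+a/2,\;a/2,\;1-a)$. Slot 2 is busy, so slot 1 is not compared with slot 3.
2. Optimizing slots $\{2,3\}$ empties slot 2 and gives $(1+a/2,\;0,\;1-a/2)$.

The iterates converge to $(1,0,1)$, with energy $51/64$. The feasible schedule $(0,0,2)$ has energy $15/64$.
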